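# A MULTISCALE LOOK-AHEAD MONTE CARLO ALGORITHM WITH NOISELESS RATES FOR AMERICAN OPTIONS ON ELLIPTIC DIFFUSIONS

Claude

*Autonomous unpublished manuscript*

Look-ahead algorithms estimate the continuation values of an option by regressing cash flows collected over a window of future dates. We show that the rate of convergence improves when each spatial scale of the estimate has its own look-ahead. The data are $n$ independent paths of an unknown uniformly elliptic diffusion in dimension $d\ge2$, with bounded Hölder coefficients and a heavy-tailed initial law. For bounded Lipschitz payoffs, the price error and the loss of the exercise rule are at most $n^{-1/d}$, up to logarithmic factors. If the payoff is also semiconvex and the discounted assets are martingales, the bound is $n^{-2/d}$. These are the rates of interpolation from noiseless observations, and the cost is linear in the size of the data. Both follow from a theorem on Markov processes that is minimax optimal, up to logarithms, in its class. If in the semiconvex martingale case the paths are observed continuously and the covariance has Hölder smoothness $\gamma>0$, a variant attains $n^{-(2+\gamma)/d}$. This is the minimax exponent for the price, already for a basket put.

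**1. Introduction.** The price of an American option with maturity one and discounted payoff $f$ is

$$V(t,x)=\sup_{t\le\tau\le1}\mathbf E\{f_\tau(X_\tau)\mid X_t=x\},\tag{1.1}$$

where $X$ is a Markov process in $\mathbb R^d$ and $\tau$ ranges over stopping times. Regression methods restrict exercise to $T$ periods and estimate the continuation values backward in time from $n$ paths. Tsitsiklis and Van Roy [23] regress the estimated value one period ahead. Longstaff and Schwartz [16] regress the cash flow realized up to maturity. Egloff [10] introduced a look-ahead parameter that connects the two.

Egloff, Kohler and Todorovic [11] choose this parameter from the data. For continuation values of smoothness $p$, their root mean square error is $n^{-p/(2p+d)}$ up to a logarithm, which is Stone's rate for nonparametric regression [22]. Their proof gives the same rate for every look-ahead, with a constant that grows with $T$. It leaves open whether the choice of look-ahead can improve the rate, and what the best rate is when the paths are observed at many dates.

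Later analyses, such as [8, 24], also rest on the error of a regression with noise of order one. Belomestny [3] obtains faster rates for the exercise rule under a margin condition, for fixed $T$. For elliptic diffusions in continuous time, the weighted mesh method of [4] uses known coefficients and computes one price to accuracy $\varepsilon$ at cost about $\varepsilon^{-(2d+14)}$. For the linear problem of policy evaluation, [7, 9] quantify the effect of the look-ahead, and Mou [18] shows that ellipticity reduces the statistical error of temporal difference methods.

We show that, under a local mixing condition, the noise can be removed from the rate. For $p\le1$, and for $p\le2$ in martingale models, the exponent $p/(2p+d)$ becomes $p/d$ when there are about $n^{2/d}$ dates. This is the exponent for recovering a function from its *exact* values at $n$ random points [2]. We need no margin condition, no transition density and no restarts of the simulation.

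The idea is as follows. A diffusion forgets a displacement of size $\rho$ in time about $\rho^2$, so features of size $\rho$ need no longer look-ahead than that. Over such a window a Lipschitz value function fluctuates by about $\rho$, and a cube of side $\rho$ contains about $n\rho^d$ paths. The sampling error at scale $\rho$ is therefore $\rho(n\rho^d)^{-1/2}$. For $d\ge2$ this is at most $n^{-1/d}$ at every scale $\rho\ge n^{-1/d}$. To prove this, we must prevent errors from accumulating through the exercise decisions, and we must control the dependence caused by reusing paths.

Several ingredients are known. Our targets use the early exercise premium, as in the consumption process method of [5], and are related to the multistep schemes of [14]. Hedging gains serve as control variates in [1, 20], and dispersed starting points are proposed in [21]. The order of the corrections is modeled on multigrid methods [6] and binary indexed trees [12]. The analysis of reused paths uses Nummelin splitting [19].

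Section 2 gives the regression representation and Section 3 the algorithm. Section 4 states the upper and lower bounds, and Section 5 specializes them to basket options. The main proofs are in Section 6.

**2. Optimal stopping and the early exercise premium.** Let $T=2^J$, $\Delta=1/T$ and $\mathbb T=\{0,\Delta,\dots,1\}$. We write $P_{t,u}$ for the transition operators of $X$ and $\mathbf E_{t,x}$ for expectation given $X_t=x$. Estimated functions are held fixed under these operations. The payoffs $f_t$ are known Borel functions with values in $[0,1]$. The continuation values and value functions on $\mathbb T$ are

$$q_1=0,\qquad v_t=\max(f_t,q_t),\qquad q_t=P_{t,t+\Delta}v_{t+\Delta}.$$

Given any bounded functions $\hat q_t$ with $\hat q_1=0$, put $\hat v_t=\max(f_t,\hat q_t)$ and

$$\lambda_t=(f_t-\hat q_t)^+,\qquad U_t=\sum_{u>t}P_{t,u}\lambda_u,\qquad \eta_t=\hat q_t-U_t.\tag{2.1}$$

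Thus $U_t$ is the true value of the estimated future exercise premiums. Let $\hat\tau_t$ be the first date $u\ge t$ with $f_u(X_u)\ge\hat q_u(X_u)$. The following elementary observation holds on any finite grid.

LEMMA 2.1. *With $N_t(x)=\mathbf E_{t,x}\max_{u\ge t}|\eta_u(X_u)|$,*

$$|\hat q_t-q_t|(x)\le2N_t(x),\qquad v_t(x)-\mathbf E_{t,x}f_{\hat\tau_t}(X_{\hat\tau_t})\le2N_t(x).$$

PROOF. We have $U_t+\lambda_t=\max(f_t-\eta_t,U_t)$ and $U_t=P_{t,t+\Delta}(U_{t+\Delta}+\lambda_{t+\Delta})$. Hence $U_t$ is the continuation value for the payoff $f-\eta$, and $\hat\tau_t$ is optimal for that payoff. Replacing $f$ by $f-\eta$ changes the value of each stopping time by at most $N_t$. Since $|\eta_t|\le N_t$, both claims follow. □

It therefore suffices to estimate the linear quantities $U_t$ well.

**3. The multiscale look-ahead algorithm.** The data are independent paths $X^1,\dots,X^n$. Given a parameter $\alpha\in(0,1]$, set

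$$\ell=\lceil\log n\rceil,\qquad\theta=(T^{d/2}/n)^{1/(2\alpha+d)},\qquad h=\theta\sqrt\Delta,\tag{3.1}$$

so that $nh^d=\theta^{-2\alpha}$. Level $j\in\{0,\dots,J\}$ has look-ahead $w_j=2^j\Delta$. It uses the lattice partition $\mathcal Q_j$ of $\mathbb R^d$ into cubes of side $h2^{\lfloor j/2\rfloor}\le\theta\sqrt{w_j}$. These partitions are nested, and $Q_j(x)$ is the cube containing $x$. Let $D$ be the union of the cubes of $\mathcal Q_J$ that meet the ball $B(0,\ell^3)$. For $t<1$, let $k(t)$ be the largest $j\le J$ such that $t$ is a multiple of $w_j$.

Put $L=\ell^2$. Divide the paths into batches $I_{j,m}$ of equal size, $0\le j\le J$, $0\le m\le L$, discarding any remainder. The window $[t,t+w_j]$ uses the batch with $m\equiv t/w_j\pmod{L+1}$.

Let $\mathcal H$ be one of the spaces

$$\mathcal H_0=\{\text{constants}\},\qquad\mathcal H_1=\operatorname{span}\{1,e^{x_1},\dots,e^{x_d}\}.$$

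We allow $\mathcal H_1$ only if $P_{t,u}\pi=\pi$ for all $\pi\in\mathcal H_1$. This holds when the coordinates of $X$ are logarithms of discounted prices under a martingale measure.

Set $\hat q_1=0$. For $t=1-\Delta,\dots,0$, perform three steps.

*Prediction.* For $Q\in\mathcal Q_0$ with lower corner $y$, let $\pi_{t,Q}\in\mathcal H$ interpolate $\hat v_{t+\Delta}$ at $y$. If $\mathcal H=\mathcal H_1$, it also interpolates at the points $y+\sqrt\Delta\,\mathbf e_k$, $1\le k\le d$. Put

$$z_t=\pi_{t,Q}\ \text{on }Q,\qquad A_t=\pi_{t,Q}(X_t)-\pi_{t,Q}(X_{t+\Delta})\ \text{if }X_t\in Q.\tag{3.2}$$

Here $-A_t$ is the gain of a hedge and has conditional mean zero.

*Correction.* Start from $\hat q_t^{-1}=z_t$. For $j=0,\dots,k(t)$ and $b=t+w_j$, define

$$Y_{t,j}=\hat v_b(X_b)+\sum_{t<u<b}\lambda_u(X_u)+\sum_{t\le u<b}A_u,\tag{3.3}$$

with sums over $\mathbb T$. On each $Q\in\mathcal Q_j$ contained in $D$, set

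$$\hat q_t^j=\hat q_t^{j-1}+\operatorname{mean}\{Y^i_{t,j}-\hat q_t^{j-1}(X^i_t):X_t^i\in Q\}.\tag{3.4}$$

The mean is over the batch of this window. An empty mean is zero.

*Truncation.* Let $\hat q_t$ be $\hat q_t^{k(t)}$ truncated to $[0,2T]$ on $D$, and zero outside $D$.

REMARK 3.1. Each level makes one pass over the dates, reading one batch at a time. Under the conditions of Theorem 4.1, $D$ contains at most $n$ cubes of $\mathcal Q_0$. For fixed $d$, the cost is therefore $O(nT)$ operations and payoff evaluations.

**4. Main theoretical results.** Throughout, $d\ge2$ and $r_t=\sqrt{1-t}$. For constants $K,\beta\ge1$ and all dates $t<u$, we assume the following.

**(A1)** $\mathbf P_{t,x}\{|X_u-x|>\rho\sqrt{u-t}\}\le Ke^{-\rho^2/K}$ for all $x$ and $\rho>0$.

**(A2)** For every cube $Q$ of side $\vartheta\sqrt{u-t}$, there is a measure $\nu$ of mass at least $1-K\vartheta^\alpha$ such that $P_{t,u}(x,\cdot)\ge\nu$ for all $x\in Q$.

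**(A3)** The law of $X_t$ dominates $K^{-1}(1+|x|)^{-\beta}dx$.

Regularity is needed only at the scale of one period. To allow kinks at maturity, we use weights $W_t$, $t<1$, such that for $t\le u<1$

$$1\le W_t\le K/r_t,\quad P_{t,u}W_u\le KW_t,\quad r_uW_u(y)\le Kr_tW_t(x)\Big(1+\frac{|y-x|}{r_t}\Big)^\beta.\tag{4.1}$$

The choice $W\equiv1$ always satisfies (4.1). Let $n^{-K}\le\delta\le1$.

**(A4)** For every $t<1$ and $x$ there is $\pi\in\mathcal H$ with

$$|v_{t+\Delta}(y)-\pi(y)|\le K\delta W_t(x)(1+|y-x|/\sqrt\Delta)^\beta\qquad(|y-x|\le1).$$

A quantity is *negligible* if it is $O(n^{-k})$ for every $k$, uniformly over the models and values of $T$ under consideration. An event has *overwhelming probability* if its complement has negligible probability.

THEOREM 4.1. *There is $c=c(d,\beta)$ with the following property. Assume* (A1)–(A4), (4.1), *$T\ge\ell^3$ and $\ell^c\theta^\alpha\le1$. Then, with overwhelming probability, for all dates $t<1$ and all $|x|\le\ell$,*

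$$|\hat q_t-q_t|(x)+v_t(x)-\mathbf E_{t,x}f_{\hat\tau_t}(X_{\hat\tau_t})\le\ell^c\,\delta\,W_t(x)\Big(\frac{T^{d/2}}n\Big)^{\alpha/(2\alpha+d)}.$$

REMARK 4.2. Once $n$ exceeds $T^{d/2}$ by a power of $\log n$, the error after all $T$ periods is at most the approximation error $\delta W_t$ of one period. Suppose the $v_t$ are uniformly Hölder of order $p\le1$, or of order $p\le2$ with $\mathcal H=\mathcal H_1$. Then (A4) holds with $\delta=T^{-p/2}$ and $W\equiv1$, and the largest admissible $T$ gives $n^{-p/d}$ up to logarithms. For $\alpha=p\le1$ the bound is $\ell^c(nT^p)^{-p/(2p+d)}$. It decreases from Stone's rate to the noiseless rate as dates are added.

For diffusions, the regularity of the value function can be proved.

DEFINITION 4.3. Let $\gamma>0$ and $\gamma'=\min(\gamma,1)$. The class $\mathcal E_\gamma(K)$ consists of the diffusions $dX=\mathbf b(s,X)\,ds+\sigma(s,X)\,dB$ such that, with $a=\sigma\sigma^\top$:

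- $K^{-1}I\le a\le KI$ and $|\mathbf b|\le K$;
- $a$ and $\mathbf b$ are $\gamma'$-Hölder with constant $K$ for the distance $|x-y|+|s-u|^{1/2}$;
- the $x$-derivatives of $a$ of order less than $\gamma$ are bounded by $K$, and those of order $\lceil\gamma\rceil-1$ are Hölder in $x$ with exponent $\gamma+1-\lceil\gamma\rceil$ and constant $K$;
- $X_0$ has density at least $K^{-1}(1+|x|)^{-d-1}$.

The local volatility class $\mathcal M_\gamma(K)$ is the subclass with $\mathbf b_k=-a_{kk}/2$.

We call a payoff $f:[0,1]\times\mathbb R^d\to[0,1]$ *Lipschitz* if it is $K$-Lipschitz in $(s,x)$. We call it *semiconvex* if, in addition, $f_s(x)+K|x|^2/2$ is convex in $x$. The error relative to the American problem (1.1) is

$$\mathrm{Err}=\sup_{t\in\mathbb T,\ t<1,\ |x|\le\ell}r_t\Big(|\hat v_t(x)-V(t,x)|+V(t,x)-\mathbf E_{t,x}f_{\hat\tau_t}(X_{\hat\tau_t})\Big).$$

THEOREM 4.4. *Take $\alpha=1$, and let $T$ be the largest power of two allowed by Theorem 4.1 with $\beta=d+3$. There is $c'=c'(d)$ such that, for every $\gamma$ and $K$, with overwhelming probability:*

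(a) *$\mathrm{Err}\le\ell^{c'}n^{-1/d}$ for models in $\mathcal E_\gamma(K)$, Lipschitz payoffs and $\mathcal H=\mathcal H_0$;*

(b) *$\mathrm{Err}\le\ell^{c'}n^{-2/d}$ for models in $\mathcal M_\gamma(K)$, semiconvex payoffs and $\mathcal H=\mathcal H_1$.*

This algorithm sees the paths only on $\mathbb T$ and uses neither $\gamma$ nor $K$. Continuous observation permits a better prediction step.

THEOREM 4.5. *Let $\gamma>0$ be known and let the paths be observed continuously. There is a variant of the algorithm such that, for models in $\mathcal M_\gamma(K)$ and semiconvex payoffs, with overwhelming probability,*

$$\mathrm{Err}\le\ell^{c''}n^{-(2+\gamma)/d},\qquad c''=c''(d,\gamma).$$

Theorems 4.1 and 4.5 are optimal up to logarithms.

THEOREM 4.6. *Let $K$ be sufficiently large. There are constants $c_0>0$ and $T_0$, independent of $n$, $T$ and $\delta$, such that the following hold.*

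(a) *Let $\beta\ge d+1$, $T_0\le T\le n^{2/d}$ and $\delta\le1/2$. There are payoffs and a finite family of models on $\mathbb T$ that satisfy* (A1)–(A4) *with $W\equiv1$ and either choice of $\mathcal H$, and have this property. For every estimate $\tilde q$ and stopping rule $\tilde\tau$ built from $n$ paths, each of*

$$\mathbf E\int_{[0,1]^d}|\tilde q-q_{1-\Delta}|\,dx\qquad\text{and}\qquad\mathbf E\{v_0(0)-\mathbf E_{0,0}f_{\tilde\tau}(X_{\tilde\tau})\}$$

*is at least $c_0\delta\theta^\alpha$ for some model of the family.*

(b) *Let $f_s(x)=(1-d^{-1}\sum_ke^{x_k})^+$. For large $n$, every estimate of $V(0,0)$ from $n$ continuously observed paths has error at least $c_0n^{-(2+\gamma)/d}$, with probability at least $1/4$, in some model of $\mathcal M_\gamma(K)$.*

REMARK 4.7. The results of [11] hold for any law on a bounded set. Ours require (A1)–(A3), and so do not cover degenerate diffusions, general jump processes, or training paths that all start at one point. The logarithmic factors are not optimized. We do not claim that Theorem 4.4 is optimal within the diffusion classes. Theorem 4.5 is a statistical result: it solves auxiliary problems exactly in an estimated model, and Remark 3.1 does not apply to it.

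**5. Basket options.** With interest rate $\mathsf r\ge0$ and unit strike, the discounted basket put is $(e^{-\mathsf rs}-d^{-1}\sum_ke^{x_k})^+$. The expression in parentheses has bounded first and second derivatives wherever it exceeds $-1$, so the payoff is semiconvex. The strangle spread on the average, studied in [11], is Lipschitz after scaling to $[0,1]$.

For three assets and a model in $\mathcal M_\gamma(K)$, we obtain the following rates, up to logarithms.

| Payoff and data | Our rate | Stone's rate for the same order $p$ |
|---|---|---|
| Strangle spread, discrete paths ($p=1$) | $n^{-1/3}$ | $n^{-1/5}$ |
| Basket put, discrete paths ($p=2$) | $n^{-2/3}$ | $n^{-2/7}$ |
| Basket put, continuous paths, $\gamma=1$ | $n^{-1}$ | – |

For the put, the rate is faster than $n^{-1/2}$ when $d<4$ with discrete paths, and when $d<4+2\gamma$ with continuous paths. These statements are asymptotic, and we report no simulations.

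**6. Proofs.** We write $F\lesssim G$ if $F\le\ell^kG$ for all large $n$, where $k$ depends only on $d$ and $\beta$. The exponent $c$ of Theorem 4.1 is chosen last, sufficiently large relative to the finitely many exponents $k$. Constants $C$ may depend on $d,\alpha,\beta,\gamma,K$. Note that $T\le n$ and $\theta^\alpha\ge n^{-1/2}$.

A path is *tame* if $|X_u-X_t|\le\ell\sqrt{u-t}$ for all dates $t<u$ considered. By (A1), it is tame with overwhelming probability from any starting point. Put

$$\Omega_t(x)=W_t(x)\min\{e^{|x|/\ell},n^{K+2}\}.$$

For large $n$,

$$\theta^\alpha\delta\,\Omega_t(x)\ge3T\qquad(|x|>\ell^3).\tag{6.1}$$

LEMMA 6.1. *Assume* (A1), (A2) *and* (4.1).

(i) *If $t\le u<1$ and $|y-x|\le4\ell r_t$, then $\Omega_u(y)\lesssim(r_t/r_u)\Omega_t(x)$.*

(ii) *$\mathbf E_{t,x}\max_{t\le u<1}\Omega_u(X_u)\lesssim\Omega_t(x)$.*

(iii) *Let $Q\ni x$ be a cube of side at most $2\theta\sqrt{u-t}$. Suppose that $|\phi|\le\Lambda$ on $B(x,2\ell\sqrt{u-t})$, where $\Lambda\ge n^{-C}$, and that $|\phi(y)|\le n^Ce^{|y-x|}$ everywhere. Then $|P_{t,u}\phi|\le2\Lambda$ on $Q$, and $\operatorname{osc}_QP_{t,u}\phi\lesssim\theta^\alpha\Lambda$.*

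PROOF. Part (i) follows from (4.1). In (ii), paths that are not tame contribute negligibly, because $\Omega\le n^C$. Split the dates into at most $J+1$ consecutive blocks on which $r_u$ varies by a factor of at most two. On a tame path, $W_u(X_u)\lesssim W_{u_0}(X_{u_0})$, where $u_0$ begins the block of $u$. The second factor of $\Omega$ changes by at most a factor $e$. Now sum the bounds $P_{t,u_0}W_{u_0}\le KW_t$.

In (iii), the part of $\phi$ outside the ball contributes negligibly, by (A1) and the Cauchy–Schwarz inequality. For the rest, the integral against $P_{t,u}(x',\cdot)$, $x'\in Q$, is within $K(2\theta)^\alpha\Lambda$ of the integral against the measure $\nu$ of (A2). □

The next lemma takes the place of the freshly simulated paths of [11].

LEMMA 6.2. *Assume* (A1)–(A3). *Fix a batch $I$, a window $[t,t+w]$ with $w=w_j$, and $Q\in\mathcal Q_j$. Put $I_Q=\{i\in I:X^i_t\in Q\}$. Let $\Theta$ be a function of data independent of the batch and, if $t+(L+1)w<1$, of the unordered collection of tails $(X^i_s)_{s\ge t+(L+1)w}$, $i\in I$.*

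*The joint law of $\Theta$, $I_Q$ and the segments $(X^i_s)_{t\le s\le t+w}$, $i\in I_Q$, can be realized together with a $\sigma$-field $\mathcal G$ such that:*

(i) *$I_Q$ is $\mathcal G$-measurable, and given $\mathcal G$ the segments are independent, each with the law of $X$ given $X_t\in Q$;*

(ii) *with overwhelming probability, $\Theta$ belongs to a $\mathcal G$-measurable list of at most $\exp(\ell^{2d+4})$ values.*

PROOF. Only the case $t+(L+1)w<1$ needs proof. Partition space into cubes $S$ of side $(2K)^{-1/\alpha}\sqrt w$. By (A2), for $1\le m\le L$ there are probability measures $\nu_{m,S}$ with

$$P_{t+mw,\,t+(m+1)w}(x,\cdot)\ge\tfrac12\nu_{m,S}\qquad(x\in S).$$

Generate each of these transitions of a path in $I_Q$ by tossing a fair coin. On heads use $\nu_{m,S}$, and on tails use the residual kernel. Label the path by the pair $(m,S)$ at its first head. Given its label, the tail of the path is independent of its segment and has a law determined by the label.

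With overwhelming probability, all these paths receive labels, and all the cubes $S$ involved are within distance $\ell\sqrt{Lw}$ of $Q$. There are at most $C\ell^{2d+2}$ such labels.

For every label, draw in advance an independent stack of $n$ independent tails with the corresponding law. Give the $k$th path with that label the $k$th tail of the stack. This preserves the joint law of segments and tails. Let $\mathcal G$ be generated by the stacks, $I_Q$, the paths in $I\setminus I_Q$ and the independent data. Then (i) holds. Given $\mathcal G$, the unordered collection of tails is determined by the number of paths with each label. There are at most $(n+1)^{C\ell^{2d+2}}$ such vectors of counts, which proves (ii). □

We analyze the corrections for a general *predictor*, that is, a rule that maps $\hat v_{t+\Delta}$ to a function $z_t$ and a functional $A_t$ of the path on $[t,t+\Delta]$. Define

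$$R_t=\hat v_{t+\Delta}(X_{t+\Delta})+A_t-z_t(X_t),\qquad m_t(x)=\mathbf E_{t,x}R_t,$$

$$U_1=0,\qquad U_t(x)=\mathbf E_{t,x}A_t+P_{t,t+\Delta}(U_{t+\Delta}+\lambda_{t+\Delta})(x),\qquad\eta_t=\hat q_t-U_t.$$

Let H$(t)$ be the statement that $|\eta_u|\le\delta\Omega_u$ for all $u\in\mathbb T$ with $t<u<1$. Fix a set of one-period segments, called *regular*, that does not depend on the data and has overwhelming probability from every starting point. We require the following for all inputs $\hat q_u$ with values in $[0,2T]$.

**(P1)** $0\le\mathbf E_{t,x}A_t\le1$ and $\mathbf E_{t,x}R_t^2\le n^C$ for all $x$.

**(P2)** If H$(t)$ holds and $|x|\le2\ell^3$, then $|R_t|\lesssim\delta\Omega_t(x)$ on regular segments starting at $x$, and $\operatorname{osc}_{Q_0(x)}m_t\lesssim\theta^\alpha\delta\Omega_t(x)$.

PROPOSITION 6.3. *Assume* (A1)–(A3), (4.1), (P1), (P2), *$n^{-K}\le\delta\le1$ and $\ell^c\theta^\alpha\le1$. With overwhelming probability, $|\eta_t|\lesssim\theta^\alpha\delta\Omega_t$ everywhere, for all dates $t<1$.*

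PROOF. *Step 1: decomposition by scale.* Fix $t$. Put $\eta_t^j=\hat q_t^j-U_t$ and $g_j=P_{t,t+w_j}\eta_{t+w_j}$. The definitions give

$$\mathbf E_{t,x}Y_{t,j}=U_t(x)+g_j(x),\qquad\eta_t^{-1}=g_0-m_t.$$

Let $M_j\phi(x)=\mathbf E\{\phi(X_t)\mid X_t\in Q_j(x)\}$. On $D$, (3.4) reads

$$\eta^j_t=(I-M_j)\eta_t^{j-1}+M_jg_j+\xi_j,$$

where the sampling error $\xi_j$ is constant on the cubes of $\mathcal Q_j$. Since $M_jM_i=M_j$ for $i\le j$, induction gives

$$\eta_t^j=(I-M_0)\eta_t^{-1}+\sum_{i<j}(M_i-M_{i+1})(g_i+\xi_i)+M_jg_j+\xi_j.\tag{6.2}$$

Assume H$(t)$ and let $x\in D$. Put $b=t+w_i$. If $b=1$, then $g_i=0$. Otherwise $1-b\ge w_i$, so $r_t/r_b\le\sqrt2$. Lemma 6.1(i) and (iii) then show that $|g_i|\lesssim\delta\Omega_t(x)$ and $\operatorname{osc}g_i\lesssim\theta^\alpha\delta\Omega_t(x)$ on $Q_i(x)$, and on $Q_{i+1}(x)$ if $i<J$. Using (P2) for the first term of (6.2), we obtain

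$$|\eta^j_t-g_j|(x)\lesssim\theta^\alpha\delta\Omega_t(x)+\max_{i\le j}\sup_{Q_j(x)}|\xi_i|.\tag{6.3}$$

Call the state of the algorithm before correction $(t,j)$ *admissible* if H$(t)$ holds and $|\xi_i|\le\delta\Omega_t$ on $D$ for all $i<j$. In an admissible state,

$$|\eta_t^{j-1}|\lesssim\delta\Omega_t\quad\text{on }D.\tag{6.4}$$

For $j\ge1$ this follows from (6.3). For $j=0$ it follows from $|m_t|\lesssim\delta\Omega_t$, a consequence of (P1) and (P2).

*Step 2: sampling errors.* We claim that, with overwhelming probability, every correction made in an admissible state satisfies

$$|\xi_j|\lesssim\theta^\alpha\delta\Omega_t\quad\text{on }D.\tag{6.5}$$

Fix $t$, $j$, a cube $Q\in\mathcal Q_j$ in $D$ and $x\in Q$, and put $b=t+w_j$. First consider a deterministic admissible state. Let $(\mathcal F_u)$ be the filtration of a path with $X_t\in Q$, and set

$$Z_u=R_u-\eta_{u+\Delta}(X_{u+\Delta}),\qquad Z_*=\eta_b(X_b)-\eta_t^{j-1}(X_t).$$

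Then $Z_u-\mathbf E\{Z_u|\mathcal F_u\}=(U_{u+\Delta}+\lambda_{u+\Delta})(X_{u+\Delta})+A_u-U_u(X_u)$. Summing,

$$Y_{t,j}-\hat q^{j-1}_t(X_t)=\sum_{t\le u<b}(Z_u-\mathbf E\{Z_u|\mathcal F_u\})+Z_*.\tag{6.6}$$

Call the path *good* if it is tame on $[t,b]$ and its one-period segments there are regular. By (P2), (6.4) and Lemma 6.1(i), there is a deterministic $\Lambda\lesssim\delta\Omega_t(x)$ such that good paths satisfy

$$|Z_u|\le\Lambda r_t/r_u,\qquad|Z_*|\le\Lambda.$$

Given $\mathcal F_u$ with $|X_u-x|\le2\ell r_t$, the bound on $Z_u$ fails with negligible probability. Truncate $Z_u$ and $Z_*$ at these levels, also inside the conditional expectations. By (P1), this changes the right side of (6.6) negligibly on good paths, and it changes the mean negligibly.

Next, $\Sigma:=\sum_{t\le u<b}(r_t/r_u)^2\lesssim2^j$. Indeed, each term is at most two if $b<1$, and $\Sigma=2^j\sum_{i\le2^j}1/i$ if $b=1$. By the Azuma–Hoeffding inequality, the average of the truncated expression over $n_Q$ independent paths differs from its mean by more than

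$$\zeta\Lambda\sqrt{\Sigma/n_Q}\tag{6.7}$$

with probability at most $4e^{-\zeta^2/32}$.

The actual state depends on the current batch only through windows that start at $t+(L+1)w_j$ or later, and it is symmetric in the paths of that batch. So Lemma 6.2 applies to it. Take $\zeta=\ell^{d+3}$, condition on $\mathcal G$, and use a union bound over the admissible states in the list. Goodness does not depend on the state, so it needs no such union bound.

By (A3) and $d\ge2$, the number $n_Q$ of batch paths in $Q$ satisfies

$$\mathbf En_Q\gtrsim nh^d2^{jd/2}\ge\theta^{-2\alpha}2^j.$$

For large $c$ this mean is at least $\ell^2$, so $n_Q\ge\mathbf En_Q/2$ with overwhelming probability. Then (6.7) is $\lesssim\theta^\alpha\delta\Omega_t(x)$. There are polynomially many triples $(t,j,Q)$, and Lemma 6.1(i) compares the values of $\Omega_t$ on $Q$. This proves (6.5).

*Step 3: propagation in time.* Work on the event of Step 2 and use backward induction. Suppose H$(t)$ holds. For large $c$, (6.5) implies $|\xi_j|\le\delta\Omega_t$, so all the states at date $t$ are admissible. Put $t^+=t+w_{k(t)}$. By (P1), $0\le U_t\le2T$, so truncation does not increase the error. Hence (6.3) and (6.5) give

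$$|\eta_t|\le P_{t,t^+}|\eta_{t^+}|+\ell^{k}\theta^\alpha\delta\Omega_t\tag{6.8}$$

on $D$, with an exponent $k$ that does not depend on $t$. Outside $D$, (6.8) follows from (6.1).

Either $t^+=1$ or $k(t^+)>k(t)$. Thus the map $t\mapsto t^+$ reaches maturity in at most $J+1$ steps. Iterating (6.8) and using Lemma 6.1(ii) gives $|\eta_t|\lesssim\theta^\alpha\delta\Omega_t$. For large $c$ this implies H$(t-\Delta)$. □

PROOF OF THEOREM 4.1. For the predictor (3.2), $\mathbf E_{t,x}A_t=0$, so $U_t$ is the function in (2.1). If $X_t=x\in Q\in\mathcal Q_0$, then

$$R_t=(\hat v_{t+\Delta}-\pi_{t,Q})(X_{t+\Delta}).$$

The function in parentheses is bounded by $n^Ce^{|y-x|}$, which gives (P1).

Assume H$(t)$. Lemmas 2.1 and 6.1(ii) give $|\hat v_{t+\Delta}-v_{t+\Delta}|\lesssim\delta\Omega_{t+\Delta}$ if $t+\Delta<1$, and the difference vanishes at maturity. Since $T\ge\ell^3$, we have $4\ell\sqrt\Delta\le1$ for large $n$. By (A4) and Lemma 6.1(i), some $\pi\in\mathcal H$ satisfies

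$$|\hat v_{t+\Delta}-\pi|\lesssim\delta\Omega_t(x)\quad\text{on }B(x,4\ell\sqrt\Delta).\tag{6.9}$$

This ball contains the interpolation nodes. Interpolation reproduces $\mathcal H$ and amplifies errors at the nodes by at most $C\ell$ on the ball. Thus (6.9) also holds for $\pi_{t,Q}$.

Take the regular segments to be the tame ones. Then (P2) follows from (6.9) and Lemma 6.1(iii). Proposition 6.3, Lemma 2.1 and Lemma 6.1(ii) finish the proof, since $\Omega_t\le eW_t$ on $B(0,\ell)$. □

PROOF OF THEOREM 4.4. We use the classical estimates for uniformly elliptic diffusions with bounded Hölder coefficients; see [13], [15, Chapter IV] and [17, Theorem 1.2]. The transition density $\Gamma(s,x;u,y)$ solves the backward equation, and

$$|\nabla_x^k\Gamma|\le C(u-s)^{-k/2}\varphi_{u-s}(y-x)\quad(k=0,1,2),\qquad\varphi_s(y)=s^{-d/2}e^{-|y|^2/(Cs)}.\tag{6.10}$$

Moreover, $\Gamma\ge C^{-1}(u-s)^{-d/2}$ when $|y-x|\le\sqrt{u-s}$. After enlarging $K$, these bounds give (A1) and (A3) at all real times. They also give (A2) with $\alpha=1$ and $\nu(dy)=\inf_{x\in Q}\Gamma\,dy$.

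Put $p=1$ in case (a) and $p=2$ in case (b). The assumptions on the payoff and the bounded coefficients imply

$$f_s\le P_{s,u}f_u+C(u-s)^{p/2}.\tag{6.11}$$

Apply this at a stopping time, postponing exercise either to the next date or to a fixed date $u$. We obtain

$$0\le V(t,\cdot)-v_t\le C\Delta^{p/2},\qquad0\le v_t-P_{t,u}v_u\le C(u-t)^{p/2}.\tag{6.12}$$

Since $\Delta\asymp(\ell^{c(d+2)}/n)^{2/d}$, it remains to verify (A4) with $\delta=\Delta^{p/2}\log T$.

Let $t_0=t$ and $t_k=\min(t+2^{k-1}\Delta,1)$ for $k\ge1$. Put $\psi_k=v_{t_k}-P_{t_k,t_{k+1}}v_{t_{k+1}}$. Then

$$v_t=\psi_0+\sum_{k=1}^JP_{t,t_k}\psi_k+P_{t,1}f_1.\tag{6.13}$$

By (6.12), $|\psi_0|\le C\Delta^{p/2}$ and $|\psi_k|\le C(t_k-t)^{p/2}$ for $k\ge1$. By (6.10), the sum in (6.13) has derivatives up to order $p$ bounded by $C\log T$. Subtracting $f_1(x)$ under the integral shows that $|\nabla P_{t,1}f_1|\le C$. This proves (a), with $W\equiv1$.

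For (b), let $\mathbf G=(\partial_k\partial_l-1_{\{k=l\}}\partial_k)_{k,l}$. In the price variables $S_k=e^{x_k}$, its entries are $S_kS_l\,\partial^2/\partial S_k\partial S_l$. It annihilates $\mathcal H_1$. So for bounded $\phi$ and any $\pi\in\mathcal H_1$,

$$|\mathbf GP_{s,u}\phi(x)|\le\frac C{u-s}\int\varphi_{u-s}(y-x)\,|\phi-\pi|(y)\,dy.\tag{6.14}$$

We now construct the weight. Let $F=f_1+K|x|^2/2$, which is convex. Let $\mu$ be its distributional Laplacian plus Lebesgue measure. Define $W_t=\Pi_{r_t}*\mu\ge1$, where $\Pi_r(y)=c_d\,r(r^2+|y|^2)^{-(d+1)/2}$ is the Poisson kernel.

The spherical means of $F$ about $x$ are convex in the radius. By the divergence theorem, $E(x,\rho)=\rho^{1-d}\mu(B(x,\rho))$ is therefore increasing in $\rho$. It is at most $C(1+\rho)$, because $f_1$ is Lipschitz. A dyadic decomposition of $\Pi_r$ gives

$$r_tW_t(x)\asymp\sum_{k\ge0}4^{-k}E(x,2^kr_t).\tag{6.15}$$

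Together with $W_t(y)\le C(1+|y-x|/r_t)^{d+1}W_t(x)$, this proves the first and third conditions in (4.1). The second follows from $\varphi_s\le C\Pi_{\sqrt s}$, $\Pi_r*\Pi_{r'}=\Pi_{r+r'}$ and $r_t\le\sqrt{u-t}+r_u\le\sqrt2r_t$.

Subtract from $F$ a supporting affine function at $x$. The remainder is nonnegative and subharmonic. Its supremum on $B(x,\rho)$ is at most $C$ times its spherical mean at radius $2\rho$, and hence at most $C\rho E(x,2\rho)$. The corresponding tangent to $f_1$ has bounded slope. Replace it by the element $\pi\in\mathcal H_1$ with the same value and gradient at $x$. With $\rho=\max(r_t,|y-x|)$, (6.15) yields

$$|f_1-\pi|(y)\le Cr_t^2W_t(x)(1+|y-x|/r_t)^3e^{|y-x|}.\tag{6.16}$$

For $t=1-\Delta$ this is (A4). In general, (6.14) and (6.16) give $|\mathbf GP_{t,1}f_1|\le CW_t$. By (6.13), $v_t$ is thus within $C\Delta$ of a function $\phi$ with $|\mathbf G\phi|\le CW_t\log T$. Apply this at $t+\Delta<1$. Taylor's formula in the price variables and (4.1), with exponent $d+1$, give (A4) with $\beta=d+3$. □

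PROOF OF THEOREM 4.5. Reserve half of the paths for Step 1, and run the algorithm on the other half. Choose $T$ as in Theorem 4.4, enlarging $c(d)$ if necessary, and keep the weight $W$ just constructed. Put

$$\kappa=\Delta^{\gamma/2},\qquad\delta=\kappa\Delta/\theta,\qquad\epsilon=\Delta^{\lceil\gamma\rceil+6}.$$

*Step 1: a preliminary covariance estimate.* Quadratic variation reveals $a(s,X^i_s)$ along each path. Let $\rho=\kappa^{1/\gamma'}$. By (A3), with overwhelming probability, every lattice cube of side $\sqrt\Delta/\ell$ in $B(0,5\ell^3)$ contains a reserved path at every multiple of $\rho^2$.

At these times, on each lattice cube of side $\sqrt\Delta$, fit a polynomial of degree less than $\gamma$ with least maximal deviation from the observed values of $a$. Taylor's polynomial has deviation at most $C\kappa$. By Markov's inequality for polynomials, the maximum of such a polynomial on the cube is at most twice its maximum at the sample points. The fit therefore has error at most $C\kappa$.

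Hold the fit constant between these times. Mollify it at scale $\rho^2$ in time and $\rho$ in space, extending it constantly beyond $[0,1]$. Its error remains at most $C\kappa$. Its parabolic $\gamma'$-Hölder norm is bounded, since $\kappa/\rho^{\gamma'}=1$. Finally, blend it smoothly into the identity between radii $3\ell^3$ and $4\ell^3$.

We obtain a uniformly elliptic and uniformly Hölder $\hat a$ with $|\hat a-a|\le C\kappa$ on $B(0,3\ell^3)$. Condition on it. Let $\hat P$ denote the transition operators of the corresponding local volatility model. They satisfy (6.10), (6.11) and (6.14).

*Step 2: the predictor.* Allow exercise on the finer grid $\mathbb T'$ of spacing $\epsilon$. Corrections are still made only on $\mathbb T$. For $t\in\mathbb T$, write $t'=t+\Delta$, $t''=t'-\epsilon$ and $g=\hat v_{t'}$. Solve the stopping problem on this period in the estimated model:

$$z(s)=\hat P_{s,t'}g+\sum_{u\in\mathbb T',\ s<u<t'}\hat P_{s,u}\lambda_u,\qquad\lambda_u=(f_u-z(u))^+.$$

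Put $z_t=z(t)$, and $\hat q_u=z(u)$ at the interior fine dates. Since $z(u)\ge\hat P_{u,u+\epsilon}f_{u+\epsilon}$, (6.11) gives $0\le\lambda_u\le C\epsilon$ there. By (6.10), these $\lambda_u$ are $n^C$-Lipschitz. Thus (6.14) gives

$$|\mathbf G\hat P_{s,u}\lambda_u|\le C\min\{\epsilon/(u-s),\ n^C(u-s)^{-1/2}\}.\tag{6.17}$$

The right side, integrated over $s$ and summed over the period, is at most $C\Delta\ell$.

For fine dates $u\in[t,t'']$, define

$$R_u=\frac12\int_u^{t''}\operatorname{tr}\big[(a-\hat a)\mathbf Gz\big](s,X_s)\,ds+g(X_{t'})-z(t'',X_{t''}).\tag{6.18}$$

This is a function of the observed path. Set $A_t=R_t+z_t(X_t)-g(X_{t'})$.

The function $z$ solves the backward equation of the estimated model between fine dates and drops by $\lambda_u$ at $u$. Itô's formula therefore gives

$$\mathbf E_{u,\cdot}R_u=P_{u,t'}g-z(u)+\sum_{u'\in\mathbb T',\ u<u'<t'}P_{u,u'}\lambda_{u'}.$$

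Hence $\mathbf E_{t,\cdot}A_t$ is the expected sum of the interior premiums and lies in $[0,C\Delta]$. Also $|R_u|\le n^C$, so (P1) holds. The functions $U_t$ are those of (2.1) on $\mathbb T'$, and at interior fine dates

$$\eta_u=P_{u,t'}\eta_{t'}-\mathbf E_{u,\cdot}R_u.\tag{6.19}$$

*Step 3: the residual.* Assume H$(t)$. Write $\lfloor u\rfloor$ for the last date of $\mathbb T$ not after $u$. We show by backward induction over periods that (P2) holds and that

$$|\eta_u|\lesssim\delta\Omega_{\lfloor u\rfloor}\qquad(u\in\mathbb T',\ t<u<1).\tag{6.20}$$

For the later periods we use only the weaker bound $|\eta_u|\le\Delta\Omega_{\lfloor u\rfloor}$. It follows from (6.20) because $\delta/\Delta$ decays polynomially in $n$. So the logarithmic factors do not accumulate.

With overwhelming probability, a path moves at most $\ell\sqrt\Delta$ within each period. Hence Lemma 6.1(ii) also holds for $\max_u\Omega_{\lfloor u\rfloor}(X_u)$. Lemma 2.1 on $\mathbb T'$ and (6.12) then give $|g-v_{t'}|\lesssim\Delta\Omega_{t'}$ if $t'<1$, while $g=v_1$ at maturity. As in (6.9), for each $x$ there is $\pi\in\mathcal H_1$ with $|g-\pi|\lesssim\Delta\Omega_t(x)$ on $B(x,4\ell\sqrt\Delta)$. By (6.14),

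$$|\mathbf G\hat P_{s,t'}g|\lesssim\frac{\Delta\Omega_t(x)}{t'-s}\quad\text{on }B(x,\ell\sqrt\Delta).$$

Call a segment starting at $x$ regular if it stays in this last ball and $|X_{t'}-X_{t''}|\le\ell\sqrt\epsilon$. Let $|x|\le2\ell^3$. On regular segments, the last display and (6.17) bound the absolute value of the integral in (6.18) by

$$\ell^k\kappa\Delta\Omega_t(x)=\ell^k\theta\delta\Omega_t(x).\tag{6.21}$$

For the remaining terms, note that $g$ is within $|\eta_{t'}|$ of $\max(f_{t'},U_{t'})$. This function is $CT^2$-Lipschitz. Indeed, $U_1=0$, and for $t'<1$ we apply (6.10) to $P_{t',t'+\Delta}(U_{t'+\Delta}+\lambda_{t'+\Delta})$ and to the interior premiums of that period. Since $T^2\sqrt\epsilon\le\delta$, H$(t)$ gives

$$|g(X_{t'})-z(t'',X_{t''})|\lesssim\delta\Omega_t(x)$$

on regular segments. For the same reason, $\psi=(P_{t'',t'}-\hat P_{t'',t'})g$ satisfies $|\psi|\lesssim\delta\Omega_t(x)$ on $B(x,2\ell\sqrt\Delta)$.

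We conclude that $|R_u|\lesssim\delta\Omega_t(x)$ on regular segments. The function $m_t$ is the mean of the integral plus $P_{t,t''}\psi$. So (6.21) and Lemma 6.1(iii) give the oscillation bound in (P2). Finally, (6.19) gives (6.20) for $|x|\le2\ell^3$, and (6.1) covers the other $x$.

*Step 4: conclusion.* By Proposition 6.3 and Step 3, $|\eta_u|\lesssim\delta\Omega_{\lfloor u\rfloor}$ at all fine dates $u<1$, with overwhelming probability. Apply Lemma 2.1 on $\mathbb T'$. By (6.11), restricting exercise to $\mathbb T'$ costs at most $C\epsilon$. Thus $\mathrm{Err}\lesssim\delta=\Delta^{1+\gamma/2}/\theta$, where $\theta\asymp\ell^{-c}$. □

PROOF OF THEOREM 4.6. In both parts, $X_0$ has density proportional to $(1+|x|)^{-d-1}$.

(a) Let the coordinates have independent $N(-\Delta/2,\Delta)$ increments, with one exception. In the last period, the first coordinate has increment $N(-\sigma^2\Delta/2,\sigma^2\Delta)$, where $\sigma^2$ depends on $X_{1-\Delta}$.

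Choose at least $h^{-d}/C$ disjoint cubes $Q\subset[0,1]^d$ of side $h$ on which $\cos(x_1/\sqrt\Delta)\ge1/2$. Let $0\le\psi_Q\le1$ be $C/h$-Lipschitz, supported in $Q$, and equal to one on the concentric cube of side $h/2$. For signs $s_Q=\pm1$, set

$$\sigma^2=1+\tfrac12\theta^\alpha\sum_Qs_Q\psi_Q.$$

The exponentials of the coordinates are martingales, and (A1) and (A3) hold. On a cube of side $\vartheta\sqrt\Delta$, the oscillation of $\sigma^2$ is at most $C\theta^\alpha\min(1,\vartheta/\theta)\le C\vartheta^\alpha$. Taking the infimum of the Gaussian densities gives (A2) for the last period. In any other window, at least the first half has constant variance, and (A2) follows from that half.

Let $f_1=1/2+\delta\cos(x_1/\sqrt\Delta)$. Then

$$q_{1-\Delta}=\tfrac12+\delta e^{-\sigma^2/2}\cos\big(x_1/\sqrt\Delta-\sigma^2\sqrt\Delta/2\big).$$

Let $f_{1-\Delta}$ be this expression with $\sigma^2=1$, and let the earlier payoffs vanish. Every $v_t$ is within $\delta$ of $1/2$, so (A4) holds. For $T\ge T_0$, on the central cube of $Q$, the difference $q_{1-\Delta}-f_{1-\Delta}$ has sign $-s_Q$ and absolute value at least $\delta\theta^\alpha/C$.

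If two sign vectors differ in one place, the Kullback–Leibler divergence between the laws of the data is at most $Cnh^d\theta^{2\alpha}=C$. So, under independent uniform signs, every guess of $s_Q$ is wrong with probability at least $1/C$.

At a point of a central cube, both the sign of $\tilde q-f_{1-\Delta}$ and the decision to stop are such guesses. A wrong guess costs at least $\delta\theta^\alpha/C$. Stopping before $1-\Delta$ is never better than stopping at $1-\Delta$. The central cubes have total volume at least $1/C$, and probability at least $1/C$ under $P_{0,1-\Delta}(0,\cdot)$. Integration gives both bounds.

(b) Let $\rho=c_1n^{-1/d}$. Take a smooth $\psi\ge0$ that is supported in $[-1,1]\times B(0,1)$ and equals one on $[0,1/2]\times B(0,1/2)$. Consider

$$a^0=I,\qquad a^1=\big(1+\rho^\gamma\psi(s/\rho^2,x/\rho)\big)I.$$

Both define models in $\mathcal M_\gamma(K)$. Their paths can be coupled to agree unless they visit $B(0,\rho)$ before time $\rho^2$. The initial density is bounded, so one path does this with probability at most

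$$C\,\mathbf E\Big(\rho+\sup_{s\le\rho^2}|X_s-X_0|\Big)^d\le C\rho^d.$$

For small $c_1$, the two laws of the data are thus within $1/2$ in total variation.

The payoff is a convex function of martingales, so the American and European prices agree. Call them $V^0$ and $V^1$. The Black–Scholes price $V^0$ is smooth before maturity and convex in the asset prices. Its second derivative in each asset price is strictly positive. Hence $\operatorname{tr}\mathbf GV^0\ge1/C$ near $(0,0)$. By Itô's formula in the second model,

$$V^1(0,0)-V^0(0,0)=\frac{\rho^\gamma}2\,\mathbf E^1_{0,0}\int_0^{\rho^2}\psi(s/\rho^2,X_s/\rho)\operatorname{tr}\mathbf GV^0(s,X_s)\,ds\ge\frac{\rho^{2+\gamma}}C.$$

The last step uses that, with probability at least $1/2$, the path stays in $B(0,\rho/2)$ for a time $\rho^2/C$.

An estimate within less than half of this gap of the true price identifies the model. The two error probabilities of any test sum to at least $1/2$, which proves the claim. □
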